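\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\bS}{\bar S}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Asymptotic Normality of the Minimum $S$-Divergence Estimator for Discrete Models without Smoothness or Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum $S$-divergence estimators are robust competitors of maximum likelihood. Ghosh (2015) studied their consistency and asymptotic normality in smooth, identifiable, finite dimensional discrete models. We remove these structural assumptions. For any compact set of probability mass functions that satisfies a tail condition, the estimator is $\sqrt n$-consistent and asymptotically normal for almost every true distribution $g$. When model and data have comparable light tails and $0\le\alpha<1$, this holds for all models if and only if $\alpha>0$. When $g$ belongs to the model, we find the exact condition for $\sqrt n$-consistency in all models. We also prove asymptotic normality in the nonparametric Poisson mixture model on a compact interval, for every mixing distribution with infinite support.
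\end{abstract}

\section{Introduction}

Estimators that minimize a divergence between densities can resist outliers at little cost in efficiency. Two standard choices are the power divergences of Cressie and Read (1984), indexed by $\lambda$, and the density power divergences of Basu et al.~(1998), indexed by $\alpha$. The $S$-divergence family (Ghosh et al., 2017) contains both.

Building on Simpson (1987) and Lindsay (1994), Theorem 1 of Ghosh (2015) states that in a discrete model the minimum $S$-divergence equation has a consistent root with limit law $N(0,J_g^{-1}V_gJ_g^{-1})$. Its assumptions (SA1)--(SA7) ask for an identifiable Euclidean parameter, an interior best fitting value, three derivatives, a positive definite $J_g$, some summability conditions and a bounded $(g/f_\theta)^{A-1}$. Assumptions of the same kind appear in the extensions to other divergences by Maji et al.~(2014), Ghosh and Basu (2017), Basak and Basu (2021) and, most recently, Roy et al.~(2026, Corollary 2). Constrained Euclidean parameters are covered by the theory of Chernoff (1954), King and Rockafellar (1993) and Geyer (1994), under regularity of the constraint set. Infinite dimensional discrete models have been treated one at a time; see Lambert and Tierney (1984) for Poisson mixtures, Jankowski and Wellner (2009) for monotone densities and Balabdaoui et al.~(2013) for log-concave ones.

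In this article the model is simply a set $\F$ of densities. Our results are as follows.
\begin{enumerate}
\item Theorem \ref{T1} proves asymptotic normality under two conditions that involve no parametrization. It contains the theorem of Ghosh (2015) for $\lambda\le0$, and gives a corrected form of it for $\lambda>0$.
\item Theorem \ref{T2}, the main result, shows that the two conditions hold automatically for almost every $g$, whenever $\F$ is compact and satisfies a tail condition. The set $\F$ may be non-convex, nowhere smooth and infinite dimensional. Example 2 shows that the conclusion can fail for every power divergence estimator, including maximum likelihood, in a model where it holds for all $0<\alpha<1$.
\item The model itself may be a null set. For $g\in\F$ and the bounded members of the family, Theorem \ref{T3} shows that the rate is $\sqrt n$ in every model if and only if $\sum_xg^\alpha(x)<\infty$, and identifies the limit when there is a tangent cone.
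\end{enumerate}

The idea behind Theorem \ref{T2} comes from Asplund (1973). He used Alexandrov's theorem to show that the nearest point map onto any closed subset of $\mathbb R^d$ is differentiable almost everywhere. Alexandrov's theorem fails in infinite dimension (see Borwein and Noll, 1994), and count data have infinitely many cells. We overcome this by applying a maximal inequality to each pair of adjacent cells. Our meaning of ``almost every'' is in the spirit of the prevalence of Hunt et al.~(1992).

Sections \ref{S2} and \ref{S3} describe the divergences and the estimators. Section \ref{S4} contains the theorems, their proofs and two examples. Section \ref{S5} discusses the tuning parameters and Section \ref{S6} concludes. A ``density'' will always be a probability mass function on $\chi=\{0,1,2,\ldots\}$, and $c,C$ are positive constants that may change from line to line.

\section{The $S$-Divergence Family}\label{S2}

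Let $0\le\alpha\le1$, $\lambda\in\mathbb R$, $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$, so that $A+B=1+\alpha$. The $S$-divergence is
$$
S_{(\alpha,\lambda)}(g,f)=\frac1A\sum f^{1+\alpha}-\frac{1+\alpha}{AB}\sum f^Bg^A+\frac1B\sum g^{1+\alpha},
$$
with the continuous limit at $B=0$. We assume $A>0$ throughout, because otherwise one empty cell makes the divergence infinite. It is convenient to work with
$$
\bS(g,f)=\frac{S_{(\alpha,\lambda)}(g,f)}{1+\alpha}=\sum_xs(g(x),f(x)),\qquad
s(r,f)=\frac1A\int_r^f(t^A-r^A)t^{B-1}dt\ge0 .
$$
Put $\eta(t)=(t^B-1)/B$, and $\eta(t)=\log t$ if $B=0$. Then
\begin{equation}\label{breg}
s(r,f)=\frac{f^{1+\alpha}}{A(1+\alpha)}-\frac{r^A\eta(f)}A+\mbox{a function of }r .
\end{equation}
Thus the data enter linearly through $r^A$; compare the extended Bregman form of Basak and Basu (2021).

\section{The Minimum $S$-Divergence Estimators}\label{S3}

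Let $X_1,\ldots,X_n$ be independent with a density $g>0$, and let $r_n(x)$ be the relative frequency of $x$. The model $\F$ is a non-empty set of densities, assumed positive if $B\le0$. A minimum $S$-divergence estimator (MSDE) is any function $\hat f_n\in\F$ of $r_n$ such that
$$
\bS(r_n,\hat f_n)\le\inf_{f\in\F}\bS(r_n,f)+o(1/n),
$$
with a non-random $o(1/n)$. We call $f^g\in\F$ best fitting if, for each $f\in\F$, the series
$$
D(f)=\sum_x\{s(g(x),f(x))-s(g(x),f^g(x))\}
$$
converges absolutely and is non-negative. Define the sequences
$$
e_n=\frac{r_n^A-g^A}{Ag^{A-1}},\qquad \Delta_f=g^{A-1}\{\eta(f)-\eta(f^g)\},\qquad Z_n=\sqrt n(r_n-g),
$$
and write $\ip vw=\sum_xv(x)w(x)$. By (\ref{breg}),
\begin{equation}\label{basic}
\bS(r_n,f)-\bS(r_n,f^g)=D(f)-\ip{e_n}{\Delta_f}.
\end{equation}
We denote by $\one_x$ the indicator of the cell $x$, and by $Z$ the centred Gaussian sequence with covariance $\Sigma_g={\rm diag}(g)-gg^T$.

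\section{Asymptotic Properties of the Minimum $S$-Divergence Estimators}\label{S4}

\subsection{A criterion for asymptotic normality}

Let $\tau=1/\max(1,A-\frac12)$ and $\tau'=1/\max(1,A)$. Both equal $1$ when $\lambda\le0$. We will use the following assumptions.

\begin{enumerate}
\item[(GA1)] A best fitting $f^g$ exists, and there are sequences $a_f$ ($f\in\F$), $L>0$ and $M\ge0$ with
$$
|a_f|\le L\sqrt{D(f)},\qquad|\Delta_f-a_f|\le M\,D(f),\qquad\sum(\sqrt g\,L)^\tau+\sum(gM)^{\tau'}<\infty .
$$
\item[(GA2)] Let $\Lambda(v)=\sup_{f\in\F}\{\ip v{a_f}-D(f)\}$ and $\Lambda_t(v)=t^{-2}\Lambda(tv)$. There is a symmetric array $H$ such that, for every finitely supported $v$,
$$\Lambda_t(v)\to q(v):=\tfrac12\ip v{Hv}\qquad\mbox{as }t\downarrow0 .$$
\end{enumerate}

Let $\EE$ be the Banach space with norm $\|v\|=\sum L|v|$. We begin with three lemmas.

\begin{lemma}\label{L1}
There is $C=C(A)$ such that, for all $u\ge0$, $n$ and $x$,
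$$
E\min\Big\{1,\frac{u\sqrt n\,|e_n(x)|}{\sqrt{g(x)}}\Big\}\le Cu^\tau,\qquad
E\min\Big\{1,\frac{u|e_n(x)|}{g(x)}\Big\}\le Cu^{\tau'} .
$$
\end{lemma}

\begin{proof}
We may assume $u\le1$. Let $\mu=ng(x)$ and $Y=|r_n(x)/g(x)-1|$, so that $EY\le2$ and $EY^2\le1/\mu$. For each fixed $a\ge\max(1,A)$ we have $|e_n(x)|/g(x)\le C(Y+Y^a)$. Also $\min(1,y)\le y^\epsilon$ for $0<\epsilon\le1$.

With $a=1/\tau'$, the second minimum is at most $Cu^{\tau'}Y$. With $a=1/\tau+1/2$, the first is at most $Cu\sqrt\mu\,Y+Cu^\tau\mu^{\tau/2}Y^{1+\tau/2}$. By H\"older's inequality,
$EY^{1+\tau/2}\le(EY)^{1-\tau/2}(EY^2)^{\tau/2}\le2\mu^{-\tau/2}$. Taking expectations gives both bounds.
\end{proof}

\begin{lemma}\label{L2}
Under (GA1), $Z_n\to Z$ in distribution in $\EE$, and both $\|\sqrt n\,e_n-Z_n\|$ and $\sum M|e_n|$ tend to zero in probability.
\end{lemma}

\begin{proof}
On finitely many cells the claims follow from the central limit theorem and the delta method. For the other cells, uniformly in $n$, we have $E\sum_{x>k}L|Z_n|\le\sum_{x>k}\sqrt g\,L$ and, by Lemma \ref{L1},
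$$
E\min\Big\{1,\sum_{x>k}(\sqrt n\,L+M)|e_n|\Big\}\le C\sum_{x>k}\big\{(\sqrt g\,L)^\tau+(gM)^{\tau'}\big\}.
$$
Both bounds vanish as $k\to\infty$, since $\tau\le1$.
\end{proof}

\begin{lemma}\label{L3}
Under (GA1), for $v,v'\in\EE$, the supremum defining $\Lambda(v)$ may be restricted to $D(f)\le\|v\|^2$, and
\begin{equation}\label{lip}
0\le\Lambda_t(v)\le\|v\|^2/4,\qquad|\Lambda_t(v)-\Lambda_t(v')|\le\max(\|v\|,\|v'\|)\,\|v-v'\| .
\end{equation}
If (GA2) also holds, then $|H(x,y)|\le L(x)L(y)/2$, and $\Lambda_t\to q$ uniformly on compact subsets of $\EE$.
\end{lemma}

\begin{proof}
The quantity $\ip v{a_f}-D(f)$ is at most $\|v\|\sqrt{D(f)}-D(f)$, and it is zero at $f^g$. This gives the restriction and (\ref{lip}). Under (GA2), $H$ is non-negative definite with $H(x,x)\le L^2(x)/2$, which bounds its entries. So $q$ is continuous on $\EE$. The finitely supported sequences are dense, and (\ref{lip}) gives equicontinuity.
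\end{proof}

\begin{theorem}\label{T1}
Under (GA1), every MSDE satisfies $D(\hat f_n)=O_p(1/n)$. If (GA2) also holds, then for every $x$,
\begin{equation}\label{lin}
\sqrt n\,\Delta_{\hat f_n}(x)=(HZ_n)(x)+o_p(1).
\end{equation}
In particular, the finite dimensional laws of $\sqrt n\,\Delta_{\hat f_n}$ converge to those of $N(0,H\Sigma_gH)$.
\end{theorem}

\noindent\textbf{Proof of consistency:}
Write $\hat D=D(\hat f_n)$, $\hat a=a_{\hat f_n}$ and $\rho_n=\sum M|e_n|$. By (\ref{basic}),
$$
\hat D\le\|e_n\|\sqrt{\hat D}+\rho_n\hat D+o(1/n).
$$
Lemma \ref{L2} gives $\|e_n\|=O_p(n^{-1/2})$ and $\rho_n=o_p(1)$. Hence $\hat D=O_p(1/n)$.

\medskip
\noindent\textbf{Proof of asymptotic normality:}
Replacing $\Delta_f$ by $a_f$ changes (\ref{basic}) by at most $\rho_nD(f)$. This is $o_p(1/n)$ at $\hat f_n$, and also uniformly over $D(f)\le\|e_n\|^2$. By Lemma \ref{L3},
\begin{equation}\label{near}
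\ip{e_n}{\hat a}-\hat D\ge\Lambda(e_n)-o_p(1/n).
\end{equation}
Fix $v\in\EE$ and put $t=n^{-1/2}$. Using $\hat f_n$ as a candidate in $\Lambda(e_n+tv)$, we get
$$
\Lambda_t(\sqrt n\,e_n+v)\ge\Lambda_t(\sqrt n\,e_n)+\ip v{\sqrt n\,\hat a}-o_p(1).
$$
By Lemmas \ref{L2} and \ref{L3}, this implies $q(Z_n+v)\ge q(Z_n)+\ip v{\sqrt n\,\hat a}-o_p(1)$. The choices $v=\pm\epsilon\one_x$ yield
$$
|\sqrt n\,\hat a(x)-(HZ_n)(x)|\le\epsilon H(x,x)/2+o_p(1)
$$
for every $\epsilon>0$. Since $\Delta_{\hat f_n}(x)-\hat a(x)=O_p(1/n)$, (\ref{lin}) follows. \hfill$\square$

\begin{corollary}\label{C1}
Let $\{f_\theta\}$ be identifiable, with each $f_\theta(x)$ positive and twice continuously differentiable on a ball $\omega\subset\mathbb R^p$ around $\theta^g$. Suppose that
$D(f_\theta)=\frac12(\theta-\theta^g)^TJ_g(\theta-\theta^g)+o(|\theta-\theta^g|^2)$
with $J_g$ positive definite. Put $\phi=g^{A-1}\nabla\eta(f_{\theta^g})$ and $M_0=g^{A-1}\sup_\omega|\nabla^2\eta(f_\theta)|$, the derivatives being in $\theta$, and assume
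\begin{equation}\label{par}
\sum(\sqrt g\,|\phi|)^\tau+\sum(gM_0)^{\tau'}<\infty .
\end{equation}
Then the MSDE over a small closed ball around $\theta^g$ satisfies
$\sqrt n(\hat\theta_n-\theta^g)\to N(0,J_g^{-1}V_gJ_g^{-1})$ in distribution, where $V_g={\rm Var}_g\,\phi(X)$.
\end{corollary}

\begin{proof}
On a small ball, $D(f_\theta)\ge c|\theta-\theta^g|^2$. So (GA1) holds with $a_{f_\theta}=(\theta-\theta^g)^T\phi$, $L=C|\phi|+g^{1/\tau}$ and $M=CM_0$. Thus $\sqrt n(\hat\theta_n-\theta^g)=O_p(1)$. By (\ref{near}) and Lemma \ref{L2}, this vector maximizes $h^T\sum\phi Z_n-\frac12h^TJ_gh$ up to $o_p(1)$. It therefore equals $J_g^{-1}\sum\phi Z_n+o_p(1)$.
\end{proof}

Here $H(x,y)=\phi(x)^TJ_g^{-1}\phi(y)$, so $H\Sigma_gH$ generalizes the sandwich formula. For $A\le1$, (\ref{par}) follows from (SA5)--(SA7): bound $\nabla^2\eta(f_\theta)$ by its value at $\theta^g$ and the third derivatives. So we recover Theorem 1 of Ghosh (2015), with $J_g$ read as the Hessian of $\bS(g,f_\theta)$.

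\begin{remark}
For large $A$, some strengthening of (SA1)--(SA7) is unavoidable. Take $\alpha=0$ and $2<\zeta<A$. Let $f_\theta(0)=1-\theta$ and $f_\theta(x)=\theta p(x)$ for $x\ge1$, where $p(x)\propto x^{-\zeta}$, and let $g=f_{1/2}$. The seven assumptions hold, and the only root is given by
$$\{\hat\theta_n/(1-\hat\theta_n)\}^A=r_n(0)^{-A}\sum_{x\ge1}r_n^A(x)p^{1-A}(x).$$
With probability bounded away from zero, some observation exceeds $n^{1/(\zeta-1)}$. The sum is then at least $cn^{(A-\zeta)/(\zeta-1)}\to\infty$, so the root is inconsistent.
\end{remark}

\subsection{Almost every true distribution}

We now show that (GA1) and (GA2) need not be assumed. Fix any density $\pi>0$ and any numbers $0<\sigma_x\le\frac14\min\{\pi(x),\pi(x+1)\}$. Put $\sigma_{-1}=0$ and
\begin{equation}\label{cube}
g(x)=\pi(x)+\sigma_{x-1}U_{x-1}-\sigma_xU_x,
\end{equation}
where the $U_x$ are independent and uniform on $(-1,1)$. Thus each value of the distribution function of $\pi$ is moved by a small uniform amount, and $\pi/2\le g\le3\pi/2$. ``Almost every $g$'' refers to this law. Once chosen, $g$ is fixed and does not depend on $n$.

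The model enters our condition only through the range of $f(x)$ in each cell. With $0^0=1$, define
\begin{gather*}
b(x)=\pi^{A-1}(x)\sup_{f,f'\in\F}|\eta(f(x))-\eta(f'(x))|,\qquad
\kappa(x)=\pi^{1-A}(x)\sup_{f\in\F}f^{1-B}(x),\\
\ell(x)=1+\sum_{y<x}\Big\{\frac{b(y)+b(y+1)}{\sigma_y}\Big\}^{1/2}.
\end{gather*}
The tail condition is
\begin{equation}\label{tail}
\sum(\sqrt\pi\,\ell)^\tau+\sum\kappa\,\ell<\infty .
\end{equation}

Two classical results will be used.
\begin{itemize}
\item The maximal inequality (Rudin, 1987, Theorem 7.4). For a finite measure $\mu$ on $\mathbb R$, the set where $\sup_{h>0}\mu([t-h,t+h])/h>u$ has Lebesgue measure at most $C\mu(\mathbb R)/u$.
\item Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4). A convex function on an open convex subset of $\mathbb R^k$ has a second order Taylor expansion at almost every point.
\end{itemize}

\begin{lemma}\label{L4}
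Let $\{\Phi_f\}$ be any family of $C^2$ functions on $[-2\sigma,2\sigma]$ with $|\Phi_f'|\le\beta$, $|\Phi_f''|\le\beta/\sigma$ and finite supremum $W$. There is a Borel function $w$ on $(-\sigma,\sigma)$, with average at most $C\sqrt{\beta/\sigma}$ for an absolute constant $C$, that has the following property. If $w(t)<\infty$ and $\Phi_{f_0}(t)=W(t)$, then for all $f$,
$$
|\Phi_f'(t)-\Phi_{f_0}'(t)|\le w(t)\sqrt{W(t)-\Phi_f(t)} .
$$
\end{lemma}

\begin{proof}
We may assume $\beta>0$. Add $\beta t^2/(2\sigma)$ to every $\Phi_f$, which does not affect the claim. Now all $\Phi_f$ and $W$ are convex, with slopes in $[-3\beta,3\beta]$. So $\mu=W''$ is a measure of mass at most $6\beta$. Put
$$
m(t)=\beta/\sigma+\sup_{0<h\le\sigma}\mu([t-h,t+h])/h,\qquad w=2\sqrt m .
$$
For $t$ uniform on $(-\sigma,\sigma)$, the maximal inequality gives $P(m>u)\le C\beta/(\sigma u)$. Integrating, $Ew\le C\sqrt{\beta/\sigma}$.

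The number $\Phi_{f_0}'(t)$ is a subgradient of $W$ at $t$. Hence, for $|h|\le\sigma$,
$$
\Phi_f(t)+h\Phi_f'(t)\le W(t+h)\le W(t)+h\Phi_{f_0}'(t)+m(t)h^2 .
$$
Let $d=\Phi_f'(t)-\Phi_{f_0}'(t)$. As $|d|\le2\beta$, we may take $h=d/(2m(t))$. This gives $d^2\le4m(t)\{W(t)-\Phi_f(t)\}$.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{T2}
Let $\F$ be any set of densities that is compact in $\ell^1$ and satisfies (\ref{tail}). Then, for almost every $g$, the best fitting density $f^g$ is unique, and (GA1) and (GA2) hold. With $\kappa^g=g^{1-A}(f^g)^{1-B}$, every MSDE satisfies
$$
\sum_x\big|\sqrt n\{\hat f_n(x)-f^g(x)\}-\kappa^g(x)(HZ_n)(x)\big|\to0\quad\mbox{in probability}.
$$
Consequently $\sqrt n(\hat f_n-f^g)$ converges in distribution in $\ell^1$ to the centred Gaussian element $\kappa^gHZ$.
\end{theorem}

\begin{proof}
Fix $f_1\in\F$ and put
$$
\Phi_f(g)=\frac1A\sum g^A\{\eta(f)-\eta(f_1)\}-\frac{\sum f^{1+\alpha}}{A(1+\alpha)},\qquad W(g)=\sup_{f\in\F}\Phi_f(g).
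$$
For $x\ge1$ we have $b(x)\le\pi(x)\ell^2(x)$, so $\sum b<\infty$ by (\ref{tail}). The first series therefore converges absolutely and uniformly in $f$, and $\Phi_f(g)$ is continuous on $\F$. A maximizer $f^g$ exists, and $D(f)=W(g)-\Phi_f(g)$.

\medskip\noindent
\emph{Step 1: adjacent cells.} Fix $y$ and all $U_x$ with $x\ne y$. Regard $\Phi_f$ as a function of $t=\sigma_yU_y$. For $|t|\le2\sigma_y$, formula (\ref{cube}) still gives $\pi/4\le g\le7\pi/4$. So Lemma \ref{L4} applies with $\beta=C\{b(y)+b(y+1)\}$, where $C$ depends only on $A$. Moreover $\Phi_f'-\Phi_{f^g}'=\Delta_f(y+1)-\Delta_f(y)$. We obtain random variables $w_y$, measurable in $(U_x)$ by their construction from $W$, such that almost surely
$$
|\Delta_f(y+1)-\Delta_f(y)|\le w_y\sqrt{D(f)}\qquad\mbox{for all $y$ and all }f\in\F .
$$
The sequence $L_1(x)=1+\sum_{y<x}w_y$ satisfies $EL_1\le C\ell$. By Jensen's inequality and (\ref{tail}), almost surely
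\begin{equation}\label{L1sum}
\sum(\sqrt g\,L_1)^\tau+\sum\kappa L_1<\infty .
\end{equation}
From now on constants may depend on $g$.

\medskip\noindent
\emph{Step 2: proof of (GA1).} Step 1 gives $|\Delta_f-\Delta_f(0)|\le L_1\sqrt{D(f)}$. We control $\Delta_f(0)$ through the total mass. By the mean value theorem,
\begin{equation}\label{mvt}
f-f^g=\kappa_f\Delta_f,\qquad\kappa_f=g^{1-A}\bar f^{\,1-B},\qquad0\le\kappa_f\le C\kappa,
\end{equation}
where $\bar f(x)$ lies between $f(x)$ and $f^g(x)$. Choose $x_0$ with $f^g(x_0)>0$. The difference quotient $\kappa_f(x_0)$ is a positive continuous function of $f(x_0)$, which ranges over a compact set. Hence $\sum\kappa_f\ge c$ on $\F$. Since $\sum\kappa_f\Delta_f=0$,
$$
|\Delta_f(0)|\sum\kappa_f\le C\sqrt{D(f)}\sum\kappa L_1 .
$$
So (GA1) holds with $a_f=\Delta_f$, $M=0$ and $L=CL_1\ge1$. In particular $D(f)=0$ forces $f=f^g$.

\medskip\noindent
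\emph{Step 3: directions with sum zero.} Fix $k$ and the $U_x$ with $x\ge k$. As functions of $(U_0,\ldots,U_{k-1})$, the $\Phi_f$ have uniformly bounded Hessians. Thus $W$ becomes convex after a quadratic is added. By the theorems of Alexandrov and Fubini, almost surely $W$ has a second order expansion at $g$ in these variables, for every $k$.

The directions $\one_{y+1}-\one_y$ span the finitely supported $v$ with $\sum v=0$. For such $v$, by (\ref{lip}),
$$
W(g+tv)-\Phi_{f^g}(g+tv)=\Lambda\Big(\frac{(g+tv)^A-g^A}{Ag^{A-1}}\Big)=\Lambda(tv)+O(t^3).
$$
The left side has a second order expansion in $tv$, and the right side is $O(t^2)$. Hence $\Lambda_t(v)$ converges to a quadratic form $q_0(v)$. Because $L\ge1$, these $v$ are dense in $\EE_0=\{v\in\EE:\sum v=0\}$. By (\ref{lip}), $q_0$ extends to a continuous quadratic form on $\EE_0$, and $\Lambda_t\to q_0$ there.

\medskip\noindent
\emph{Step 4: proof of (GA2).} As $D(f)\to0$, Step 2 shows that $\kappa_f\to\kappa^g$ pointwise. By (\ref{L1sum}), (\ref{mvt}) and dominated convergence,
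$$
|\ip{\kappa^g}{\Delta_f}|=|\ip{\kappa^g-\kappa_f}{\Delta_f}|\le\|\kappa^g-\kappa_f\|\sqrt{D(f)}=o\big(\sqrt{D(f)}\big).
$$
For $v\in\EE$ put $v_0=v-\kappa^g\sum v/\sum\kappa^g\in\EE_0$. By Lemma \ref{L3}, only those $f$ with $D(f)=O(t^2)$ matter in $\Lambda(tv)$ and $\Lambda(tv_0)$. So these two numbers differ by $o(t^2)$. Thus $\Lambda_t(v)\to q_0(v_0)$, which is a quadratic form in $v$.

\medskip\noindent
\emph{Step 5: the limit in $\ell^1$.} Theorem \ref{T1} and (\ref{mvt}) give the stated expansion in each cell. Both $\sqrt n|\hat f_n-f^g|$ and $|\kappa^gHZ_n|$ are bounded by a single $O_p(1)$ variable times the summable sequence $\kappa L$. So the expansion holds in $\ell^1$. Finally, $v\mapsto\kappa^gHv$ is a bounded linear map from $\EE$ to $\ell^1$, and Lemma \ref{L2} applies.
\end{proof}

The limit may be degenerate, as it must be for a finite model. The null set cannot be removed, since $g$ may be equally far from the two members of a two-point model. The next corollary gives two simple forms of (\ref{tail}).

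\begin{corollary}\label{C2}
Theorem \ref{T2} applies to every compact $\F$ in each of the following cases.
\begin{enumerate}
\item[(a)] Comparable light tails. Here $0<\alpha<1$ and $A>0$ is arbitrary; $\pi$ is eventually decreasing with $\sum\pi^\epsilon<\infty$ for all $\epsilon>0$; and, as $x\to\infty$, $\sigma_x=\pi(x)^{1+o(1)}$ and $f(x)=\pi(x)^{1+o(1)}$ uniformly over $\F$, whose members are positive.
\item[(b)] Data with heavier tails than the model. Here $0<B<1$, $\sup_{\F}f(x)\le Ce^{-cx}$, and $\sigma_x\asymp\pi(x)\asymp(1+x)^{-\zeta}$ with $\zeta>2/\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), for each small $\epsilon>0$, we have $b\le C\pi^{\alpha-\epsilon}$, $\kappa\le C\pi^{1-\alpha-\epsilon}$ and $\sigma_x\ge c\pi(x)^{1+\epsilon}$. Since $\pi(y)\ge c\pi(x)$ for $y<x$,
$$
\ell(x)\le1+C\sum_{y<x}\pi(y)^{(\alpha-1)/2-\epsilon}\le C\pi(x)^{(\alpha-1)/2-2\epsilon}.
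$$
Thus $\sqrt\pi\,\ell\le C\pi^{\alpha/2-2\epsilon}$ and $\kappa\ell\le C\pi^{(1-\alpha)/2-3\epsilon}$, which gives (\ref{tail}). In case (b), $b$ and $\kappa$ decay exponentially, so $\ell$ is bounded and (\ref{tail}) holds.
\end{proof}

\begin{remark}
In Theorem \ref{T2}, let $\F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is any compact set and the parametrization is continuous and one-to-one. Then $\hat\theta_n$ is consistent. Suppose that some $p$ cell probabilities are differentiable at $\theta^g$ with independent gradients. Inverting their first order expansions shows that $\sqrt n(\hat\theta_n-\theta^g)$ is asymptotically normal. No second derivative, interior point or matrix $J_g$ is needed.
\end{remark}

\begin{remark}
The proof of (\ref{lin}) uses only $Er_n=g$ and ${\rm Var}\,r_n(x)\le Cg(x)/n$, which already make $Z_n$ tight in $\EE$. So (\ref{lin}) also holds for dependent data with these properties. It holds as well for the bootstrap frequencies $r_n^*$, whose unconditional variances are at most $2g(x)/n$. In Theorem \ref{T2} we therefore have $\sqrt n(\hat f_n^*-\hat f_n)=\kappa^gH\sqrt n(r_n^*-r_n)+o_p(1)$. Hence the bootstrap estimates the finite dimensional limit laws without any knowledge of $H$.
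\end{remark}

\subsection{When the true distribution belongs to the model}

Let $B>0$, so that the divergence is bounded. Put $\gamma=(1+\alpha)/2$ and $d(f,f')=\|f^\gamma-f'^\gamma\|_2/\gamma$. The ratio $\gamma^2s(r,f)/(r^\gamma-f^\gamma)^2$ is a positive continuous function of $r/f\in[0,\infty]$, equal to $\frac12$ at $1$. In particular,
\begin{equation}\label{equiv}
c\,d^2\le\bS\le C\,d^2 .
\end{equation}
Let $T_t=\{(f^\gamma-g^\gamma)/(\gamma t):f\in\F\}\subset\ell^2$. Following Chernoff (1954), with convergence of sets in the sense of Mosco, we call $T$ the tangent cone at $g$ if two conditions hold. Every point of $T$ is a norm limit of points $h_t\in T_t$ as $t\downarrow0$. Every weak limit of points $h_{t_j}\in T_{t_j}$, with $t_j\downarrow0$, lies in $T$.

\begin{theorem}\label{T3}
Let $B>0$.
\begin{enumerate}
\item[(a)] If $\sum g^\alpha<\infty$, then $d(\hat f_n,g)=O_p(n^{-1/2})$ in every model containing $g$. If the model has a tangent cone $T$, convex or not, then $Y=g^{\gamma-1}Z$ has almost surely a unique nearest point $\Pi_TY$ in $T$, and
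$$\sqrt n(\hat f_n^\gamma-g^\gamma)/\gamma\to\Pi_TY\quad\mbox{in distribution in }\ell^2 .$$
This limit does not depend on $\lambda$, and it is Gaussian when $T$ is a subspace.
\item[(b)] If $\sum g^\alpha=\infty$, there is a model containing $g$ in which $\sqrt n\{\hat f_n(0)-g(0)\}\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Y_n=\sqrt n(r_n^\gamma-g^\gamma)/\gamma$. Since $|r^\gamma-g^\gamma|\le g^{\gamma-1}|r-g|$, we have $EY_n^2(x)\le g^\alpha(x)/\gamma^2$. So $Y_n\to Y$ in distribution in $\ell^2$. The rate follows from (\ref{equiv}), the inequality $\bS(r_n,\hat f_n)\le\bS(r_n,g)+o(1/n)$ and the triangle inequality.

By Skorokhod's representation we may assume that $Y_n\to Y$ almost surely. Let $h'\in T$, and choose $f_n'\in\F$ with $h_n'=\sqrt n(f_n'^\gamma-g^\gamma)/\gamma\to h'$. Then $n\bS(r_n,f_n')=\sum c_n(Y_n-h_n')^2$, where $c\le c_n(x)\le C$ and $c_n(x)\to\frac12$. Hence
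\begin{equation}\label{rec}
\limsup_n n\bS(r_n,\hat f_n)\le\tfrac12\|Y-h'\|_2^2 .
\end{equation}
The sequence $h_n=\sqrt n(\hat f_n^\gamma-g^\gamma)/\gamma$ is bounded. Along any subsequence with a weak limit $h$ we have $h\in T$, and the same representation gives
$$
\limsup_n n\bS(r_n,\hat f_n)\ge\tfrac12\|Y-h\|_2^2+c\lim_{k\to\infty}\limsup_n\sum_{x>k}(Y_n-h_n)^2 .
$$
So $h$ is a nearest point. Taking $h'=h$ shows that the last term vanishes, so the convergence is in norm.

It remains to prove uniqueness; the argument is akin to Lemma 2.6 of Kim and Pollard (1990). Nearest points to $y$ are subgradients of the convex function $\psi(y)=\sup_{h\in T}\{\ip yh-\|h\|_2^2/2\}$. Let $\Sigma$ be the covariance operator of $Y$. For each $x$, $Y$ is the sum of a non-degenerate normal multiple of $\Sigma\one_x$ and an independent vector. A convex function on a line has at most countably many kinks. So $\psi$ is almost surely differentiable at $Y$ along every $\Sigma\one_x$.

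Two nearest points therefore satisfy $\Sigma(h_1-h_2)=0$. As $\Sigma h=g^\gamma(g^{\gamma-1}h-\ip{g^\gamma}h)$, this means $h_1-h_2=u\nu$ for some real $u$, where $\nu=g^{1-\gamma}$. Suppose $u\ne0$. Then $\nu\in\ell^2$ and $\ip Y\nu=0$ almost surely. Equality of the two distances gives $\ip\nu{h_1+h_2}=0$. But $\sum g^{1-\gamma}f^\gamma\le1$ by H\"older's inequality, so $\ip\nu h\le0$ on $T$. Thus $\ip\nu{h_1}=\ip\nu{h_2}=0$, which contradicts $u\ne0$.

(b) Let $d_n=d(r_n,g)$. Then $d_n^2\le\gamma^{-2}\sum|r_n-g|\to0$. We can write $Z(x)=\sqrt{g(x)}\,\xi_x-g(x)\sum_y\sqrt{g(y)}\,\xi_y$ with independent standard normal $\xi_x$. Since $\sum g^\alpha(x)\xi_x^2=\infty$ and $\sum g^{1+\alpha}<\infty$, we have $\sum Y^2=\infty$ almost surely. Finite dimensional convergence then gives $\sqrt n\,d_n\to\infty$ in probability.

Let $\F$ consist of all densities with $f(0)-g(0)\ge\epsilon\,d(f,g)$, and put $f'=r_n+2\epsilon d_n(\one_0-\one_1)$. With probability tending to one, $f'$ is a density and $d(f',r_n)\le C\epsilon d_n$, with $C$ free of $\epsilon$. Also $f'(0)-g(0)=(2\epsilon+o_p(1))d_n$. For small $\epsilon$ it follows that $f'\in\F$, and then (\ref{equiv}) gives $d(\hat f_n,r_n)\le d_n/2$. Hence $\hat f_n(0)-g(0)\ge\epsilon\,d(\hat f_n,g)\ge\epsilon d_n/2$.
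\end{proof}

We close the section with two examples. Both use the following fact:
\begin{equation}\label{cons}
\mbox{if $\alpha=0$, $g\in\F$ and $\textstyle\sum g^{1/(A+1)}<\infty$, then $\hat f_n(x)\to g(x)$ in probability.}
\end{equation}
Indeed $s(r,g)\le Cg\{1+(r/g)^{A+1}\}$, so $E\,s(r_n(x),g(x))^{1/(A+1)}\le Cg(x)^{1/(A+1)}$. As in Lemma \ref{L2}, $\bS(r_n,g)\to0$ in probability, and hence so does $\bS(r_n,\hat f_n)$.

\bigskip
\noindent\textbf{Example 1: Poisson Mixture Models}\\
Let $p_\theta$ be the Poisson density. Let $\mathcal M$ be the set of all mixtures $\int p_\theta\,dQ$, with $Q$ a distribution on a fixed compact interval in $(0,\infty)$. Its members satisfy
\begin{equation}\label{env}
C^{-x-1}\le x!\,f(x)\le C^{x+1}.
\end{equation}
Let $0<\alpha<1$ and let $\F$ be any closed subset of $\mathcal M$. Corollary \ref{C2}(a) gives asymptotic normality for almost every $g$ around any Poisson density $\pi$, with $\sigma_x\asymp\pi(x+1)$. If $B>0$, Theorem \ref{T3} gives the rate $\sqrt n$ at every $g\in\F$. This covers finite mixtures with too many components, as well as $\mathcal M$ itself.

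For $\mathcal M$ we can say more, and the result includes the maximum likelihood and minimum Hellinger distance estimators. For maximum likelihood with unrestricted $Q$, Lambert and Tierney (1984) obtained the limit below under a lower bound on the increments of $Q$. Balabdaoui et al.~(2025) obtained the rate $\sqrt n$ for weighted least squares and hybrid estimators. The comparison of moments in our proof is of the kind used by Wu and Yang (2020), but we apply it at the atoms of the estimator.

\begin{proposition}\label{P1}
Let $0<A\le1$, and let $g=\int p_\theta\,dQ\in\mathcal M$, where $Q$ has infinite support. An exact minimizer $\hat f_n$ over $\mathcal M$ satisfies $\sqrt n\{\hat f_n(x)-r_n(x)\}\to0$ in probability for every $x$. Hence the finite dimensional laws of $\sqrt n(\hat f_n-g)$ converge to those of $N(0,\Sigma_g)$.
\end{proposition}

\begin{proof}
First let $\alpha>0$, so that $B>0$ and $\sum g^\alpha<\infty$. For bounded $a$ with $\int a\,dQ=0$, the mixing laws $(1+ta)\,dQ$ show that $g^{\gamma-1}\int p_\theta\,a\,dQ$ is a norm limit of points of $T_t$. If $h\in\ell^2$ is orthogonal to all these vectors, the entire function $\theta\mapsto\sum hg^{\gamma-1}p_\theta$ is constant on the support of $Q$. It is then constant everywhere, so $h$ is a multiple of $g^{1-\gamma}$. Thus $Y$ lies almost surely in the closure of this linear space of limits, and is itself such a limit. The proof of (\ref{rec}) applies with $h'=Y$ and gives $n\bS(r_n,\hat f_n)\to0$. The claim follows from (\ref{equiv}).

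Now let $\alpha=0$. Write $\hat f=\int p_\theta\,d\hat Q$, $\omega_n=\sum\hat f\,(r_n/\hat f)^A$ and $\varepsilon=(r_n/\hat f)^A-\omega_n$. We have $1-\omega_n=o_p(n^{-1/2})$. This is trivial if $B=0$. If $B>0$, it follows from $1-\omega_n=AB\,\bS(r_n,\hat f)\le AB\,\bS(r_n,g)$ and
$$
\sqrt n\,E\bS(r_n,g)\le C\sqrt n\sum E\min\{|r_n-g|,(r_n-g)^2/g\}\le C\sum\min(\sqrt g,n^{-1/2})\to0 .
$$
Differentiating the criterion along $(1+ta)\,d\hat Q$ shows that the non-zero entire function $\sum\varepsilon(x)\theta^x/x!$ vanishes on the support of $\hat Q$. So $\hat Q$ has a finite number $m$ of support points. The mixtures with a bounded number of atoms form a compact set that does not contain $g$. By (\ref{cons}), $m\to\infty$ in probability. Below, $C$ does not depend on $m$.

Let $P$ be the monic polynomial whose roots are these $m$ points. Divide $\theta^x$ by $P$ (for $x\ge m$) or by $P^2$ (for $x\ge2m$). The coefficients of the quotient are complete symmetric polynomials in the roots, each with at most $2^x$ terms. So the absolute coefficients of divisor, quotient and remainder sum to at most $C^x$.

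Replace each $\theta^x$, $x\ge m$, in the entire function by its remainder modulo $P$. We get a polynomial of degree less than $m$ with $m$ roots, which must vanish. Using (\ref{env}) and $|t^A-1|\le|t-1|$, we find for $j<m$ that
\begin{equation}\label{res}
\frac{|\varepsilon(j)|}{j!}\le\sum_{x\ge m}\frac{C^x|\varepsilon(x)|}{x!}
\le C|1-\omega_n|+\sum_{x\ge m}C^x|r_n-g|(x)+\sum_{x\ge m}C^x|\hat f-g|(x).
\end{equation}
The middle term on the right is at most $2^{-m}\sum(2C)^x|r_n-g|(x)=o_p(n^{-1/2})$.

For the last term, put $D=\bS(g,\hat f)$ and $\delta_x=x!(g-\hat f)(x)=\int\theta^xe^{-\theta}d(Q-\hat Q)$. Since $D\ge c\sum(\hat f^{1/2}-g^{1/2})^2$, (\ref{env}) gives
\begin{equation}\label{mom}
|\delta_x|\le C^{x+1}\sqrt{D\,x!}.
\end{equation}
For $x>2m$, divide $\theta^x$ by $P^2$. The quotient is bounded by $C^x$ on the interval, and $\int P^2e^{-\theta}dQ=\int P^2e^{-\theta}d(Q-\hat Q)$. Hence $|\delta_x|\le C^x\max_{j\le2m}|\delta_j|$. Together with (\ref{mom}) and $x!\ge(2m)!\,(x-2m)!$, this gives
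$$
|\delta_x|\le C^{x+1}\{D\,x!/(x-2m)_+!\}^{1/2}\qquad\mbox{for all }x .
$$
Next, $|\Delta_{\hat f}(x)|\le C^{x+1}|\delta_x|$ and $|e_n|\le|r_n-g|/A$. By (\ref{env}), for a large constant $C_1$, the variable $R_n=\sum C_1^{-x}\sqrt{x!}\,|r_n-g|(x)$ has mean $O(n^{-1/2})$. So (\ref{basic}) yields
$$
D\le\ip{e_n}{\Delta_{\hat f}}\le\sqrt D\,R_n\sup_x\frac{C^{x+1}}{\sqrt{(x-2m)_+!}}\le C^m\sqrt D\,R_n .
$$
Thus $\sqrt D\le C^mR_n$. By (\ref{mom}), the last term of (\ref{res}) is at most $C^mR_n/\sqrt{m!}=o_p(n^{-1/2})$. Therefore $(r_n(j)/\hat f(j))^A=1+o_p(n^{-1/2})$ for each fixed $j$.
\end{proof}

\noindent\textbf{Example 2: A Model with Geometric Tails}\\
We show that Corollary \ref{C2}(a) is false at $\alpha=0$, for every $A>0$. Let $\pi(x)=3\cdot4^{-x-1}$ and $\sigma_x=\pi(x+1)/4$. For a small $\epsilon>0$, let $\F$ consist of the densities with $\pi/4\le f\le2\pi$ such that, for each $x\ge2$,
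$$
f(x)\ge\pi(x)/2\qquad\mbox{or}\qquad f(0)\in\epsilon2^{-x}\mathbb Z .
$$
This set is compact and contains every $g$ in (\ref{cube}). Corollary \ref{C2}(a) applies to it for all $0<\alpha<1$.

\begin{proposition}\label{P2}
Let $\alpha=0$ and let $\epsilon=\epsilon(A)$ be small. For almost every $g$ and every MSDE, $\sqrt n\{\hat f_n(0)-g(0)\}$ has no limit distribution.
\end{proposition}

\begin{proof}
Take $n=4^j$. The cell $j$ is empty with probability at least $e^{-9/8}+o(1)$. By (\ref{cons}), $\hat f_n$ and $r_n$ converge to $g$ in the cells $0$ and $1$.

Suppose that the cell $j$ is empty and $\hat f_n(0)\notin\epsilon2^{-j}\mathbb Z$. The lattices are nested, so $\hat f_n(x)\ge\pi(x)/2$ for $2\le x\le j$. Move mass $\pi(j)/4$ from the cell $j$ to the cell $1$. Since $s(0,f)=f/A$, this changes $\bS(r_n,\cdot)$ by $-3/(16An)+o_p(1/n)$. Next move mass between the cells $0$ and $1$, in a direction in which the derivative of $\bS(r_n,\cdot)$ is non-positive, until $f(0)\in\epsilon2^{-j}\mathbb Z$. This costs at most $C\epsilon^2/n$, with $C$ depending only on $A$. Outside an event of vanishing probability, the new density lies in $\F$ and, for small $\epsilon$, contradicts the definition of $\hat f_n$. Hence
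$$
\liminf_jP\big(\hat f_n(0)\in\epsilon2^{-j}\mathbb Z\big)\ge e^{-9/8}.
$$
By Borel's normal number theorem, the sequence $2^jg(0)$ is dense modulo $\epsilon$ for almost every $g$. By the portmanteau theorem, a limit law would give mass at least $e^{-9/8}$ to every coset $t+\epsilon\mathbb Z$. This is impossible.
\end{proof}

\section{Implications of the Asymptotic Results: Choice of Tuning Parameters}\label{S5}

In regular models, a positive $\alpha$ is usually seen as a way to gain robustness at some loss of efficiency. Our results show that it also protects the limit theory against irregular models. For comparable light tails and $0\le\alpha<1$, Corollary \ref{C2}(a) and Proposition \ref{P2} show that normality for almost every $g$, in all compact models, holds exactly when $\alpha>0$. No choice of $\lambda$ repairs the failure at $\alpha=0$. Theorem \ref{T3} draws the same line at the model when $g$ has light tails.

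The role of $\lambda$ appears when the data have heavier tails than the model. For $\alpha<1$, the condition $0<B<1$ of Corollary \ref{C2}(b) reads $-1<\lambda<\alpha/(1-\alpha)$. Ghosh (2015) suggested $0.1\le\alpha\le0.25$ and $-0.5\le\lambda\le-0.3$ from data examples and efficiency calculations. These values are covered by both parts of Corollary \ref{C2}, by Theorem \ref{T3} and by Proposition \ref{P1}.

\section{Conclusion}\label{S6}

We have shown that, for almost every true distribution, asymptotic normality of the minimum $S$-divergence estimator follows from compactness and a condition on the range of each cell probability. Smoothness and finite dimension of the model play no part. Some questions remain open. We do not claim that (\ref{tail}) is necessary, and it excludes the $L_2$ case $\alpha=1$, where $\kappa\equiv1$. Proposition \ref{P1} needs a known compact interval for the mixing distribution. Continuous models, in which there are no cells to perturb, will require a different argument.

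\end{document}
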